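# The Cost of Coverage Expansion: Tight Lower Bounds for Compositional Curricula with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaraman et al. (2026b) showed that a curriculum and a verifier can turn a reference model that simulates a semiautomaton for $B$ steps into a model that simulates it for $T\gg B$ steps. Their algorithm makes $\widetilde O(d/\varepsilon+(T/B)\,dC_{\rm ans}+dC_{\rm seq})$ verifier queries. Here $d$ is the dimension of the model class, $\varepsilon$ is the target error, and $C_{\rm ans},C_{\rm seq}$ measure the reference model's coverage of correct answers and of correct chains of thought. We determine how far this guarantee can be improved, up to logarithmic factors. (i) With unlimited computation, the optimal number of queries is $\widetilde\Theta(d/\varepsilon+dC_{\rm ans})$. Neither the factor $T/B$ nor sequence-level coverage is needed. (ii) If one-way functions exist, polynomial-time learners need all three terms, even when next-token prediction takes polynomial time. (iii) For learners that access the class through next-token prediction, the query lower bound is unconditional, and the optimal number of generated states is $\widetilde\Theta(dT/\varepsilon+dT\min\{C_{\rm ans},C_{\rm seq}/B\}+dC_{\rm seq})$.

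## 1 Introduction

A model that can carry out short computations can be taught long ones by cutting each long problem into pieces, training on the pieces, and composing the results. Rajaraman et al. (2026b) analyze this strategy for semiautomata, under two kinds of feedback.

When a teacher reveals any requested intermediate state, their curriculum learns $T$-step computations with a number of queries that grows only as $2^{\widetilde O(\sqrt{\log T})}$. In reinforcement learning with verifiable rewards (RLVR), the teacher is replaced by a verifier and a reference model that is competent on blocks of length $B$. They show that this competence can be extended to length $T$ at polynomial cost, and call the effect *coverage expansion*.

Two features of the RLVR guarantee look avoidable. First, the algorithm runs guess-and-check on all $T/B$ blocks of each prompt it trains on. One might expect a model trained on the early blocks to solve most of the later ones, making supervision sublinear in $T$ as it is with a teacher. Second, the reference model must produce correct *reasoning*, although the learner is judged only on *answers*. The authors ask whether their guarantees can be tightened and their coverage assumptions relaxed (their Section 6.2). We study the following question:

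> *Which costs of coverage expansion belong to the algorithm, and which belong to the problem?*

### 1.1 Contributions

Both features can be removed statistically, and neither can be removed by an efficient learner. The table summarizes the rates, with $L=T/B$ and logarithmic factors omitted.

| | Verifier queries | Generated states |
|---|---|---|
| Upper bound of Rajaraman et al. | $\frac d\varepsilon+dLC_{\rm ans}+dC_{\rm seq}$ | $\frac{dT}\varepsilon+dTC_{\rm ans}+dBC_{\rm seq}$ |
| Optimal, unrestricted learners | $\frac d\varepsilon+dC_{\rm ans}$ | |
| Optimal, polynomial-time learners | $\frac d\varepsilon+dLC_{\rm ans}+dC_{\rm seq}$ | |
| Optimal, black-box learners | $\frac d\varepsilon+dLC_{\rm ans}+dC_{\rm seq}$ | $\frac{dT}\varepsilon+dT\min\{C_{\rm ans},\frac{C_{\rm seq}}B\}+dC_{\rm seq}$ |

**Section 3: Verifier queries.** Assuming one-way functions, we construct classes for which next-token prediction is easy but efficient RLVR must pay each term of the known bound. In particular, $\Omega(T)$ queries are needed already for $d=B=1$ and $C_{\rm ans}=C_{\rm seq}=3$. So the subpolynomial rate available from a teacher has no efficient counterpart with a verifier.

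**Section 4: Generation.** We prove that the term $dT/\varepsilon$ is necessary for black-box learners, as Rajaraman et al. expected. The term $dTC_{\rm ans}$ is necessary when $C_{\rm seq}\ge BC_{\rm ans}$. The term $dBC_{\rm seq}$ can always be reduced by a factor of $B$.

### 1.2 Organization

Section 2 defines the setting. Sections 3 and 4 state the results, Section 5 explains the constructions, and Section 6 discusses limitations. Related work and all proofs are in the appendices.

## 2 Problem Setting and Overview of Results

### 2.1 Preliminaries: Semiautomata and Verifier Feedback

We use the setting of Rajaraman et al. (2026b). A *model* is a map $\pi:S\times\Sigma\to S$ with $S$ finite. On an instance $x=(s_0,w_{1:t})$ it computes $s_i=\pi(s_{i-1},w_i)$. Its *answer* is $\pi_t(x)=s_t$, and its *chain of thought* (CoT) is $(s_1,\dots,s_t)$.

The target $\pi^\star$ lies in a class $\Pi$ of Natarajan dimension at most $d$. That is, one cannot assign two distinct labels to each of $d+1$ inputs so that $\Pi$ realizes all $2^{d+1}$ combinations. *Next-token prediction* (NTP) takes a realizable set of transitions and returns a member of $\Pi$ consistent with them.

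**Definition 2.1 (Block-level coverage).** A reference model $\pi^{\rm ref}:S\times\Sigma\to\Delta_S$ has coverage $(C_{\rm ans},C_{\rm seq})$ at length $B$ if the following holds on every length-$B$ instance. A rollout of $\pi^{\rm ref}$ has the correct answer with probability at least $1/C_{\rm ans}$, and the correct CoT with probability at least $1/C_{\rm seq}$.

Throughout, $C_{\rm ans}\le C_{\rm seq}$ and $L=T/B$ is an integer.

**Problem 2.2 (RLVR).** The learner can sample length-$T$ prompts from a distribution $\rho$, sample from $\pi^{\rm ref}$, and query the verifier $\mathcal V(x,s)=\mathbb I(s=\pi^\star_t(x))$ on any instance of length $t\le T$. With probability $1-\delta$ it must output a predictor whose answer is wrong on at most an $\varepsilon$ fraction of $\rho$. We write $n_{\rm query}$ for the number of verifier queries, and $n_{\rm comp}$ for the number of states generated during training from $\pi^{\rm ref}$ or from members of $\Pi$.

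The predictor need not belong to $\Pi$. It may call $\pi^{\rm ref}$ with fixed random coins, but it may not call the verifier. Our lower bounds are for $\delta=1/2$ and worst-case costs.

### 2.2 Two Notions of Efficiency

Let $\kappa$ be a security parameter. We let $T,d,C_{\rm seq},1/\varepsilon$ be bounded by an arbitrary fixed polynomial in $\kappa$, and take $\kappa$ large. The notation $\Omega$ hides absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in $T,d,|S|,C_{\rm seq},1/\varepsilon,1/\delta$. We write $[R]=\{0,\dots,R-1\}$, and $u\preceq v$ when $u$ is a prefix of $v$.

**Definition 2.3 (Efficient learner).** A class is *tractable* if its states and models have polynomial-size descriptions, and polynomial-size circuits evaluate its models and perform NTP. A learner is *efficient* if it and its predictor are polynomial-size circuits. The learner may draw random integers, and may be tailored to $\Pi$, $\rho$ and $\pi^{\rm ref}$.

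For efficient learners we assume one-way functions secure against polynomial-size circuits. These give pseudorandom generators (PRGs) with any polynomial output length (Håstad et al., 1999).

**Definition 2.4 (Black-box learner).** A *black-box* learner knows $S$, $\Sigma$ and the numerical parameters. It accesses $\Pi$ only by calling an NTP oracle and evaluating the returned models, which it cannot otherwise inspect. It accesses $\pi^{\rm ref}$ by drawing transitions, and is told the probability of each. The learner and its predictor make polynomially many oracle calls of polynomial size, and their other computation is unlimited. The learner must work for every class and every valid NTP oracle.

### 2.3 Overview of Results

**Theorem 2.5 (Informal; see Theorem 3.3, Corollary 3.4 and Section 4).** *Up to logarithmic factors, the query complexity of RLVR is $d/\varepsilon+dC_{\rm ans}$ for unrestricted learners, and $d/\varepsilon+dLC_{\rm ans}+dC_{\rm seq}$ for efficient or black-box learners. The generation cost for black-box learners is $dT/\varepsilon+dT\min\{C_{\rm ans},C_{\rm seq}/B\}+dC_{\rm seq}$.*

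## 3 Verifier Queries: A Computational–Statistical Gap

In the lower bounds of this section, $\rho$ and $\pi^{\rm ref}$ are efficiently samplable and do not depend on the target. Extra prompts and rollouts therefore do not help.

### 3.1 Main Result: Efficient Learners Pay for Every Block

**Theorem 3.1.** *Assume one-way functions exist. Let $d,B\ge1$, $L\ge240$ and $C_{\rm ans}\ge3$. There are a tractable class of dimension at most $d$ with $\log|S|=O(\kappa\log T\log C_{\rm ans})$, a prompt distribution, and a reference model with coverage $(C_{\rm ans},C_{\rm ans})$, such that every efficient learner with error $\varepsilon\le1/2$ has*
$$n_{\rm query}=\Omega(dLC_{\rm ans}).$$

The distribution is supported on $d$ prompts. Guess-and-check on every block of every prompt, with no learning at all, uses at most $dLC_{\rm ans}$ queries in expectation. The theorem says that efficient learning saves at most a constant factor over this.

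### 3.2 Outcome Coverage Cannot Replace Sequence-Level Coverage

**Theorem 3.2.** *Assume one-way functions exist. Let $B\ge2$, $C_{\rm seq}\ge4$ and $d\ge80\kappa$. There are a tractable class of dimension at most $d$ with $|S|=O(dC_{\rm seq}^2)$, a prompt distribution, and a reference model with coverage $(2,C_{\rm seq})$, such that every efficient learner with error $\varepsilon\le1/4$ has*
$$n_{\rm query}=\Omega\big(dC_{\rm seq}/\log C_{\rm seq}\big).$$

Here the reference model already answers every prompt correctly with probability $1/2$. Since $C_{\rm seq}$ can be any polynomial in $\kappa$, no query bound of the form ${\rm poly}(d,T,C_{\rm ans},\log|S|,1/\varepsilon)$ holds for efficient learners.

### 3.3 Comparison with Unrestricted Learners

**Theorem 3.3.** *For every class there is a learner that uses $\widetilde O(d/\varepsilon)$ prompts, $\widetilde O(d/\varepsilon+dC_{\rm ans})$ verifier queries and $\widetilde O(dBC_{\rm ans})$ transitions of $\pi^{\rm ref}$. It needs no sequence-level coverage.*

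*Conversely, let $d\ge8$, $\varepsilon\le1/16$ and $C_{\rm ans}\ge2$. There is a tractable class on which every learner needs $\Omega(d/\varepsilon+dC_{\rm ans})$ queries.*

Choosing the hard instance for whichever term is largest gives the combined bound. When $L<240$, Theorem 3.3 supplies the middle term.

**Corollary 3.4.** *Let $B\ge2$, $C_{\rm ans}\ge4$, $\varepsilon\le1/16$ and $d\ge80\kappa$. If one-way functions exist, there is a tractable class on which every efficient learner has*
$$n_{\rm query}=\Omega\Big(\frac d\varepsilon+dLC_{\rm ans}+\frac{dC_{\rm seq}}{\log C_{\rm seq}}\Big).$$
*For black-box learners the same bound holds with no assumption (Appendix F.1).*

**Remark 3.5 (Size of the gap).** The upper bounds hide powers of $\log|S|$, so the size of $S$ matters. In Theorem 3.1, taking $L$ to be a large power of $\kappa$ gives $\log|S|\le L^\alpha$ for any fixed $\alpha>0$. Our reductions lose only polynomial factors. With subexponentially secure PRGs, or in the black-box model, $\kappa$ can therefore be polylogarithmic in the other parameters. The dependence on $L$ is then polylogarithmic for unrestricted learners and linear for efficient ones.

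## 4 Generation: The Optimal Cost for Black-Box Learners

A learner that can read the code of $\Pi$ can compute transitions without being charged for them. We therefore study $n_{\rm comp}$ for black-box learners. Let
$$C_*=\min\{C_{\rm ans},\,C_{\rm seq}/B\}.$$

**Theorem 4.1.** *Let $B\ge4$, $C_{\rm ans}\ge4$, $\varepsilon\le1/16$ and $d\ge80\kappa$. On instances with $\log|S|=O(\kappa\log T\log C_{\rm ans})$, every black-box learner has*
$$n_{\rm comp}=\Omega\Big(\frac{dT}\varepsilon+\frac{dC_{\rm seq}}{\log C_{\rm seq}}\Big).$$
*If $L\ge240$, it also has $n_{\rm comp}=\Omega(dTC_*)$.*

For $L<240$ we have $dTC_*\le240\,dC_{\rm seq}$. So the next result matches Theorem 4.1 for all $L$.

**Proposition 4.2.** *There are black-box learners, running in polynomial time given their oracles, that use $\widetilde O(d/\varepsilon)$ prompts and achieve, respectively,*

1. $n_{\rm query}=\widetilde O(d/\varepsilon+dLC_{\rm ans}+dC_{\rm seq})$;
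2. $n_{\rm comp}=\widetilde O(dT/\varepsilon+dTC_*+dC_{\rm seq})$.

The first bound, and the two-level boosting scheme behind both, are due to Rajaraman et al. (2026b). The second comes from verifying a block one step at a time. We include a short proof of both that uses only NTP calls.

## 5 Overview of Analysis Techniques: Pads, Shares and Detours

**Hiding the future of a compressible trajectory.** For NTP to be easy, we want a late state to determine all earlier ones. For RLVR to be hard, early states must not predict later ones. Blum (1994) obtained this asymmetry from a sequence of keys, each of which determines its predecessors.

Using those keys directly as states fails. A reference model with constant coverage would propose the next key, and the learner could recognize it by checking it against the current key. No verifier would be needed.

We instead spell out the trajectory one symbol at a time, as $P_1K_1P_2K_2\cdots$. The key $K_j$ determines everything before it. The *pad* $P_j$ looks random until $K_j$ appears. The reference model guesses the next symbol uniformly, so it has coverage while revealing nothing. A state needs to store only the last few pads and keys. The verifier says nothing about $K_j$ until the learner has found $P_j$, and finding $P_j$ takes brute force.

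**Hiding the reasoning behind an answer.** For Theorem 3.2, each answer is a pseudorandom bit. The CoT leading to it passes through one share of the PRG seed. Enough correct CoTs reveal the seed, so NTP is easy. But each share takes about $C_{\rm seq}$ guesses to find. The main step is to show that the many rejected guesses do not reveal the seed either.

**Making guesses expensive.** For Theorem 4.1, the reference model usually reaches a candidate state by a detour of about $B/2$ incorrect states. The verifier gives no information about a detour until it ends. Each guess then costs $\Omega(B)$ generated states.

## 6 Discussion

### 6.1 Limitations

The lower bounds are worst-case statements about specially built classes. They show that any general improvement must use structure beyond low dimension, efficient NTP and coverage.

Theorem 3.1 uses a large state space, and some such condition is needed. A verifier can simulate a teacher with $|S|$ queries, so the teacher-based algorithm of Rajaraman et al. gives dependence $|S|\,T^{o(1)}$. Theorem 3.2 requires $d\ge80\kappa$ and loses a factor of $\log C_{\rm seq}$.

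### 6.2 Technical Questions

The two bounds in Proposition 4.2 are attained by different learners. We have not determined the joint tradeoff between queries and generation. We also do not know whether one-way functions are necessary for Theorem 3.1, or whether its conclusion holds for a natural model class.

## Appendix Organization

Appendix A discusses related work. Appendix B proves two elementary lemmas. Appendices C and D prove Theorems 3.1 and 3.2. Appendix E proves Theorem 3.3 and Proposition 4.2. Appendix F proves the black-box lower bounds.

## A Additional Related Work

**Post-training and chain of thought.** The closest work is Rajaraman et al. (2026a,b). Lower bounds governed by the base model appear in Foster et al. (2025) for sampling cost and in Mousavi-Hosseini and Erdogdu (2026) for reward queries. Rege (2026) proves lower bounds for generators that cannot be reset to a chosen prefix. Golowich et al. (2024) separate exploration from regression cryptographically. In our setting, by contrast, the learner may start from any state, verify any step, and rely on coverage of every block.

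Joshi et al. (2025) show that learning from answers alone can be computationally hard. Theorem 3.2 measures how many verifier queries it takes to escape such hardness. Doron-Arad et al. (2026) study mistake bounds for autoregressive learning.

**Ideas we borrow.** The keys in Appendix C follow Blum (1994), who built them from the tree of Goldreich et al. (1986); see also Bun (2020). A pseudorandom string followed by its seed is compressible yet hard to predict, a phenomenon captured by the next-block pseudoentropy of Haitner et al. (2010).

Appendix D adapts an idea of Decatur et al. (1999), who encode a seed in labels to separate efficient from unrestricted sample complexity. It uses secret sharing from random linear codes (Chen et al., 2007). Lemma B.2 applies the inclusion–exclusion argument of Even et al. (1998) to adaptive tests.

Theorem 3.3 combines halving (Littlestone, 1988) with binary search for an error, as in Rivest and Schapire (1993) and Section 6.2 of Rajaraman et al. (2026b).

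## B Two Lemmas on Equality Tests

Let $R\ge2$. A *test* on $z\in[R]^N$ asks whether $z_i=c$. Its outcome is a *hit* or a *miss*. In both proofs we may assume that the strategy is deterministic, never repeats a test, and never tests a coordinate it has already hit.

**Lemma B.1.** *If $z$ is uniform, an adaptive strategy hits $r$ distinct coordinates with at most $rR/10$ misses with probability at most $0.9^r$.*

**Proof.** Let $q=\lfloor rR/10\rfloor$. A successful run, up to its $r$-th hit, is determined by the positions of the hits among the first $q+r$ tests. Each such pattern fixes $r$ coordinates of $z$. So the probability is at most $\binom{q+r}rR^{-r}$.

Put $p=3/(2R)\le3/4$. We have $\binom{q+r}rp^r(1-p)^q\le1$ and $1-p\ge e^{-2p}$. Hence
$$\binom{q+r}rR^{-r}\le(2/3)^re^{3q/R}\le\big(\tfrac23e^{0.3}\big)^r\le0.9^r.\qquad\blacksquare$$

**Lemma B.2.** *Suppose that every $\ell$ coordinates of $z$ are jointly uniform. A strategy making at most $q$ tests distinguishes $z$ from a uniform vector with advantage at most $(2eq/(\ell R))^\ell$.*

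**Proof.** If $q<\ell$ the advantage is zero, so assume $q\ge\ell$. Cut the decision tree at the $\ell$-th hit. A leaf is determined by the times of its hits, so at most $\binom qi$ leaves have $i$ hits. A leaf with $\ell$ hits has probability at most $R^{-\ell}$ under either distribution.

Consider a leaf with $i<\ell$ hits and set of misses $M$. Let $S_j$ be the sum, over all $j$-subsets $M'\subseteq M$, of the probability that its $i$ hit tests and all the tests in $M'$ hit. For $j\le\ell-i$, this sum is the same under both distributions.

By the Bonferroni inequalities, the probability of the leaf lies between $\sum_{j<\ell-i}(-1)^jS_j$ and $\sum_{j\le\ell-i}(-1)^jS_j$. Any $\ell$ distinct tests all hit with probability $0$ or $R^{-\ell}$. So the two probabilities of the leaf differ by at most $S_{\ell-i}\le\binom{q-i}{\ell-i}R^{-\ell}$.

Summing over leaves bounds the advantage by
$$\sum_{i=0}^\ell\binom qi\binom{q-i}{\ell-i}R^{-\ell}=2^\ell\binom q\ell R^{-\ell}\le\Big(\frac{2eq}{\ell R}\Big)^\ell.\qquad\blacksquare$$

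## C Analysis of the Horizon Term: Proof of Theorem 3.1

All our hard instances have a one-letter input alphabet, which we omit from the notation. They also have a state $\bot$ that is absorbing for every model and for $\pi^{\rm ref}$.

Let $n=\lfloor L/2\rfloor\ge120$, $h=\lceil\log_2(n+1)\rceil$ and $m=\kappa h$. Let $R\ge2$ be a power of two, to be fixed later.

### C.1 Strings with Short Summaries

Let $G:\{0,1\}^\kappa\to\{0,1\}^\kappa\times\{0,1\}^\kappa\times[R]^m$ be a PRG. Give the root of a depth-$h$ binary tree a uniform seed. Applying $G$ to a node's seed, the first two outputs are the seeds of its children. Number the leaves from the left, starting at $1$. For $1\le j<2^h$, define:

- the *pad* $P_j\in[R]^m$, the third output of $G$ on the seed of leaf $j$;
- the *key* $K_j\in\{0,1\}^m$, which lists the root seeds of the at most $h$ maximal subtrees whose leaves lie in $\{1,\dots,j\}$, followed by zeros.

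Let $y$ be the first $n$ symbols of $P_1K_1P_2K_2\cdots$.

Any string $K$ in the format of $K_j$ assigns seeds to all nodes of these subtrees. It therefore determines a string $Y(j,K)=P_1K_1\cdots P_jK_j$ ending in $K$. Call $u\in[R]^{\le n}$ *valid* if $j=\lfloor|u|/(2m)\rfloor$ is zero, or if $u$ begins with $Y(j,K)$ for some such $K$.

The string $y$ is valid. Prefixes of valid strings are valid, because $Y(j,K)$ begins with $Y(i,K_i)$ for each $i\le j$.

We encode a valid string by its length, its last complete key (if any), and the fewer than $2m$ symbols after that key. This takes $O(m\log R)$ bits. From the encoding one can efficiently compute any symbol and the encoding of any prefix. One can also decide whether a one-symbol extension is valid.

### C.2 The Strings Are Hard to Guess

A *sequential guesser* faces $d$ independent copies $(y^a)_{a\in[d]}$ of $y$. It may test a position of a string only after hitting all earlier positions of that string. It *completes* a string by hitting all $n$ positions.

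**Lemma C.1.** *An efficient sequential guesser completes at least $d/2$ strings with fewer than $dnR/120$ misses with probability at most $1/25$.*

**Proof.** We first show that $P_j$ is pseudorandom given $K_{j-1}$, where $K_0$ is empty. The seeds in $K_{j-1}$ sit at the left siblings of the nodes on the path to leaf $j$. Replace the outputs of $G$ at the $h+1$ nodes of this path by uniform strings, one at a time from the root. At each step the seed being expanded is uniform and used nowhere else, so the change is indistinguishable. At the end, $P_j$ is uniform and independent of $K_{j-1}$.

Let $m'=\min\{m,n\}\ge50$. If $n\le m$, the only *segment* of a string is the whole string. Otherwise its segments are its complete pads, of which there are $\lfloor(n+m)/(2m)\rfloor\ge n/(3m)$. In both cases a string has $g$ segments of length $m'$, with $gm'\ge n/3$. Call a segment *cheap* if the guesser hits all its positions with at most $m'R/10$ misses inside it.

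Fix a segment, lying in pad $j$ of string $a$. Given $(K_{j-1},P_j)$, a distinguisher can compute $y^a$ up to the end of this segment and sample the other strings itself. It runs the guesser until the segment is finished or the guesser halts, and reports whether the segment is cheap. The guesser is sequential, so no later symbol of $y^a$ is needed.

If $P_j$ is uniform, Lemma B.1 shows that the segment is cheap with probability at most $0.9^{50}<0.006$. By pseudorandomness, the true probability is at most $0.01$.

By Markov's inequality, with probability at least $24/25$ at most $dg/4$ segments are cheap. On that event, completing $d/2$ strings requires finishing at least $dg/4$ segments that are not cheap. This costs at least $dgm'R/40\ge dnR/120$ misses. $\blacksquare$

### C.3 The Semiautomata

The *choice times* are $t_i=(2i-1)B$ for $1\le i\le n$. Let $\iota(t)=|\{i:t_i<t\}|$. The states are $\bot$ and the triples $(a,t,u)$, where $a\in[d]$, $0\le t\le T$, and $u$ is a valid string of length $\iota(t)$. We call $a$ the *track*.

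The class has one model $\pi_v$ for each tuple $v=(v^a)_{a\in[d]}$ of valid strings:
$$\pi_v(a,t,u)=\begin{cases}(a,t+1,u)&\text{if $t<T$ is not a choice time},\\ (a,t+1,uc)&\text{if $t$ is a choice time and $uc\preceq v^a$ for some } c\in[R],\\ \bot&\text{otherwise}.\end{cases}$$

**Dimension.** Models differ only at choice times. Take two such states on one track, carrying strings $u,u'$ with $|u|\le|u'|$. Any label other than $\bot$ at the second state fixes the first $|u'|+1$ symbols of $v^a$. It therefore fixes the label at the first state. So a shattered set has at most one state per track, and the dimension is at most $d$.

**Next-token prediction.** For each $a$, let $v^a$ be a longest string $uc$ among the examples of the form $(a,t_i,u)\mapsto(a,t_i+1,uc)$. Use the empty string if there are none. On realizable data, this is a prefix of the string that generated the data, and it reproduces all those examples. Shortening a string preserves every label $\bot$. So $\pi_v$ is consistent, and the class is tractable.

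**Reference model.** Away from choice times, $\pi^{\rm ref}$ makes the transition common to all models. At a choice time it draws $c$ uniformly from $[R]\cup\{\bot\}$. It moves to $(a,t+1,uc)$ if $c\ne\bot$ and $uc$ is valid, and to $\bot$ otherwise. Any $B$ consecutive steps contain at most one choice time. So the coverage is $(R+1,R+1)$ for every target in the class.

**Prompts and target.** Let $\rho$ be uniform on the $d$ start states $(a,0,\emptyset)$. The target has $v^a=y^a$, so the correct answer to prompt $a$ is $(a,T,y^a)$.

### C.4 Reduction to Guessing

Each verifier query can be answered with at most one *prefix test*, which asks whether a given string is a prefix of $y^a$. Indeed, the answer depends on the target only if the query runs from some $(a,t,u)$ to a time $t'\le T$, with a choice time in $[t,t')$. There are then three cases:

- The guess $\bot$ is correct exactly when $u\not\preceq y^a$.
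- A guess $(a,t',u')$ with $u\preceq u'$ is correct exactly when $u'\preceq y^a$.
- Every other guess is wrong.

A sequential guesser performs a prefix test with at most one miss. If its earlier tests settle the question, it does nothing. Otherwise the string extends the known prefix of $y^a$, and it tests the remaining symbols in order until one misses.

Given an efficient learner, the guesser simulates it in this way, sampling $\rho$ and $\pi^{\rm ref}$ itself. It then runs a prefix test on the string, if any, in each of the $d$ predicted answers. It makes at most $n_{\rm query}+d$ misses. Whenever the error is at most $1/2$, it completes at least $d/2$ strings.

Since $nR\ge240$, Lemma C.1 shows that a learner with $n_{\rm query}<dnR/240$ succeeds with probability at most $1/25$ over the random target. Finally, take $R$ to be the largest power of two with $R+1\le C_{\rm ans}$. Then $R\ge C_{\rm ans}/3$, and the theorem follows. $\blacksquare$

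## D Analysis of the Sequence-Coverage Term: Proof of Theorem 3.2

Let $R$ be the largest power of two with $2R\le C_{\rm seq}$, and let $\mathbb F$ be the field of size $R$. Put
$$\ell=\Big\lfloor\frac d{40\log_2R}\Big\rfloor,\qquad N=\ell R,\qquad\theta=8\ell\log_2R.$$
Since $d\ge80\kappa$, we have $\ell\log_2R\ge\kappa$ for large $\kappa$. In particular, $\ell\to\infty$.

**Lemma D.1.** *There is a matrix $A\in\mathbb F^{N\times6\ell}$ such that (i) any $\ell$ rows, restricted to the last $5\ell$ columns, are linearly independent, and (ii) any $\theta$ rows have rank $6\ell$.*

**Proof.** Choose $A$ uniformly. A union bound over sets of rows and nonzero linear combinations shows that (i) fails with probability at most $\binom N\ell R^{\ell}R^{-5\ell}\le(e/8)^\ell$. A union bound over sets of rows and nonzero kernel vectors shows that (ii) fails with probability at most
$$R^{6\ell}\binom N\theta R^{-\theta}\le R^{6\ell}(e\ell/\theta)^\theta\le R^{6\ell}2^{-\theta}=R^{-2\ell}.$$
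These two bounds sum to less than one. $\blacksquare$

### D.1 The Semiautomata

Fix such a matrix $A$ and a PRG $G':\{0,1\}^\kappa\to\{0,1\}^N$. For $z\in\mathbb F^{6\ell}$, let $k(z)$ be the first $\kappa$ bits of its first $\ell$ coordinates.

The states are $\bot$, $x$, $(x,\beta,\sigma)$ and $(x,\beta)$, where $x\in[N]$, $\beta\in\{0,1\}$ and $\sigma\in\mathbb F$. There is one model for each $z$ and each $\xi\in\{0,1\}^N$ of weight at most $\theta$:
$$x\mapsto\big(x,\ G'(k(z))_x\oplus\xi_x,\ (Az)_x\big),\qquad(x,\beta,\sigma)\mapsto(x,\beta),\qquad(x,\beta)\mapsto(x,\beta).$$

**Dimension.** Models differ only on the states $x$. On any $5\theta$ such states, the number of behaviors is at most $R^{6\ell}(5e)^\theta\le(10e)^\theta<2^{5\theta}$. So the dimension is less than $5\theta\le d$.

**Next-token prediction.** Solve the linear equations for $z$ given by the observed shares $(Az)_x$. Set $\xi$ to correct the observed bits, and to zero elsewhere. If fewer than $\theta$ states $x$ were observed, then $\xi$ has weight below $\theta$. Otherwise $z$ is unique by (ii), and realizability bounds the weight by $\theta$. On unrealizable data, return a default model. Thus the class is tractable.

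**Reference model.** From $x$ it draws $(\beta,\sigma)$ uniformly. Elsewhere it makes the common transition. No transition leads to a state $x$, and $B\ge2$, so the coverage is $(2,2R)$.

**Prompts and target.** Let $\rho$ be uniform on $[N]$. The target has uniform $z$ and $\xi=0$.

### D.2 The Lower Bound

Write $\beta^\star=G'(k(z))$ and $\sigma^\star=Az$. Each verifier query can be answered by reading at most one bit of $\beta^\star$ and making at most one test on $\sigma^\star$. The predictor's error is measured against $\beta^\star$ alone. Suppose $n_{\rm query}\le N/16$. We change the experiment twice.

First, condition on the first $\ell$ coordinates of $z$, which fixes $\beta^\star$. By (i), every $\ell$ coordinates of $\sigma^\star$ are still jointly uniform. By Lemma B.2, replacing $\sigma^\star$ with an independent uniform vector changes the success probability by at most $(e/8)^\ell$.

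The experiment now depends on the seed only through $\beta^\star$, and it can be run efficiently. So replacing $\beta^\star$ with a uniform string changes the success probability negligibly.

In the final experiment, at least $15N/16$ bits are never read. Given the transcript, they are independent and uniform. By Hoeffding's inequality, the predictor makes at most $N/4$ errors with probability $e^{-\Omega(N)}$.

The learner therefore succeeds with probability $o(1)$. Since $N=\Omega(dC_{\rm seq}/\log C_{\rm seq})$, the theorem follows. $\blacksquare$

## E Matching Algorithms and the Statistical Rate

We use two classical facts.

- A class of maps $X\to Y$ with Natarajan dimension $d$ has at most $(|X||Y|^2)^d$ members (Natarajan, 1989).
- Suppose a family of predictors has at most $\Gamma$ behaviors on any $2n$ instances, where $n\ge8/\gamma$. The probability that some member with error above $\gamma$ is correct on $n$ independent instances is at most $2\Gamma2^{-\gamma n/2}$ (Blumer et al., 1989).

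Any $n$ instances of length at most $T$ use a set $W$ of at most $nT$ letters. By the first fact, $\Pi$ has at most $\Gamma(n)=(nT|S|^3)^d$ restrictions to $S\times W$. Applying the second fact with $\Gamma=\Gamma(2n)^k$ gives the following lemma.

**Lemma E.1.** *Consider the predictors built from $k$ members of $\Pi$ by a fixed pattern of compositions and plurality votes. For a sample of size $\widetilde O(kd/\gamma)$, with probability $1-\delta$, every such predictor that is correct on the sample has error at most $\gamma$.*

### E.1 Proof of Theorem 3.3

**Upper bound.** Draw $n=\widetilde O(d/\varepsilon)$ prompts. Let $V$ be the set of restrictions of $\Pi$ to $S\times W$, and let $J=\lceil\log_2\Gamma(n)\rceil$. For each prompt, repeat the following steps until its answer is found.

1. Set $\hat s_0=s_0$. For $i=1,\dots,L$, let $\hat s_i$ be the plurality answer of $V$ on block $i$ started from $\hat s_{i-1}$.
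2. Verify $\hat s_L$. If it is correct, record it and move to the next prompt.
3. Otherwise, binary search with $\lceil\log_2L\rceil$ queries finds an $i$ such that $\hat s_{i-1}$ is correct and $\hat s_i$ is wrong.
4. Verify the answers of $\lceil C_{\rm ans}\ln(2J/\delta)\rceil$ reference rollouts on this block. Abort if none is correct. Otherwise keep only the members of $V$ that give the correct block answer.

In step 4 the correct answer is not the chosen plurality answer, so $|V|$ at least halves. The target is never removed. Hence step 4 is executed at most $J=\widetilde O(d)$ times, and the learner aborts with probability at most $\delta/2$.

Output any member of $\Pi$ that gives all $n$ recorded answers. Lemma E.1 bounds its error. The learner makes $n+\widetilde O(JC_{\rm ans})$ queries and draws $\widetilde O(JBC_{\rm ans})$ reference transitions.

**Lower bound.** We use two classes. Each is indexed by $z\in[M]^d$ for some $M\ge2$, is tractable, and has dimension $d$.

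*Rare prompts.* Let $M=\lfloor1/(8\varepsilon)\rfloor$. Each $x=(a,c)\in[d]\times[M]$ has its own chain
$$(x,0)\mapsto\cdots\mapsto(x,T-1)\mapsto\big(x,T,\mathbb I(z_a=c)\big)\mapsto\bot.$$
Prompts are uniform on the states $(x,0)$. The reference model follows the chain and guesses the bit, so its coverage is $(2,2)$.

*Rare answers.* Let $M=\lfloor C_{\rm ans}\rfloor$. Prompts are uniform on states $a\in[d]$, and $a$ moves to the absorbing state $(a,z_a)$. The reference model guesses $z_a$ uniformly.

In both cases take $z$ uniform. A verifier query amounts to at most one test on $z$. A predictor with error at most $\varepsilon$ is wrong on at most $d/8$ prompts. So it yields a candidate for $z$ with at most $d/8$ wrong coordinates. Testing this candidate hits at least $r=\lceil7d/8\rceil$ coordinates, with at most $d/8$ further misses.

If $n_{\rm query}\le dM/40$, the total number of misses is at most $dM/40+dM/16\le rM/10$. By Lemma B.1, the success probability is at most $0.9^7<1/2$. The two classes give $\Omega(d/\varepsilon)$ and $\Omega(dC_{\rm ans})$, respectively. $\blacksquare$

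### E.2 Proof of Proposition 4.2

**Labeling one block.** We use three routines, each of which succeeds with high probability.

(a) Verify the answers of $\widetilde O(C_{\rm ans})$ rollouts. This finds the answer and generates $\widetilde O(BC_{\rm ans})$ states.

(b) Draw $\widetilde O(C_{\rm seq})$ rollouts. While two distinct candidates remain, verify one of them at a step where they differ. This shows that at least one of the two is wrong, and we discard it. The routine finds the CoT with $\widetilde O(C_{\rm seq})$ queries.

(c) Resample each transition until the verifier accepts it. Let $p_t$ be the probability of the correct $t$-th transition. The expected number of generated states is
$$\sum_{t=1}^B\frac1{p_t}\le B-1+\prod_{t=1}^B\frac1{p_t}\le B+C_{\rm seq}.$$
Restarting after $2(B+C_{\rm seq})$ states finds the CoT with $\widetilde O(B+C_{\rm seq})$ states.

**Boosting.** We use a standard form of boosting (cf. Freund, 1995) on a set of $N$ instances with initial weights $1$. Each round obtains a predictor with weighted error at most $1/8$ and doubles the weights of its mistakes. After $k$ rounds the total weight is at most $N(9/8)^k$. An instance missed in at least half the rounds has weight at least $2^{k/2}$. So for some $k=O(\log N)$, the plurality vote is correct on every instance.

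**Inner loop.** Given a set $P$ of prompts, find the answers of all $|P|L$ blocks in order, and boost over these blocks. In each round, sample $\widetilde O(d)$ blocks by weight, find their CoTs, and call NTP. By Lemma E.1, the weighted error is at most $1/8$. Composing the final vote $L$ times gives a predictor that is correct on $P$ and is built from $O(\log(|P|L))$ models.

**Outer loop.** Boost over $n=\widetilde O(d/\varepsilon)$ prompts from $\rho$. In each round, sample a set $P$ of $\widetilde O(d)$ prompts by weight and run the inner loop. By Lemma E.1, the weighted error is at most $1/8$. Find the mistakes by verifying the $n$ predicted answers. The final vote is correct on all $n$ prompts and uses $\widetilde O(1)$ models, so Lemma E.1 bounds its error by $\varepsilon$. A union bound over all subroutine calls costs only logarithmic factors.

**Cost.** The learner finds $\widetilde O(dL)$ block answers and $\widetilde O(d)$ block CoTs. Its other work uses $\widetilde O(d/\varepsilon)$ queries and $\widetilde O(dT/\varepsilon)$ generated states. Using (a) for answers and (b) for CoTs gives part 1. Using the cheaper of (a) and (c) for answers, and (c) for CoTs, gives part 2. $\blacksquare$

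## F Lower Bounds for Black-Box Learners

### F.1 Removing the Assumption

Let $G$ and $G'$ be uniformly random functions. Consider a distinguisher that makes $Q$ calls to such a function and is otherwise unrestricted. It can tell the value at a random seed from a uniform string only by querying that seed. Its advantage is therefore at most $Q2^{-\kappa}$.

Every oracle in Appendices C and D is implemented with polynomially many calls to $G$ or $G'$. The state encodings do not depend on these functions, and the reductions only evaluate them. So those proofs apply unconditionally to black-box learners. Averaging gives a fixed class on which a given learner fails. This completes Corollary 3.4.

### F.2 A Learner Must Generate the States It Uses

Call a state *seen* if it is $\bot$, the start state of a prompt in the support of $\rho$, or the output of an earlier generation. A learner is *grounded* if all its oracle calls mention only seen states.

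**Lemma F.1.** *For the instances above, it suffices to prove lower bounds against grounded learners. The reduction adds $\kappa$ to $\log|S|$ and changes the success probability negligibly.*

**Proof.** Give each state $s$ an independent uniform tag $\nu(s)\in\{0,1\}^\kappa$. Use the state space $S\times\{0,1\}^\kappa$, and identify $s$ with $(s,\nu(s))$. Every model, and the reference model, sends wrongly tagged states to $\bot$. NTP discards examples that mention such states. Dimension and coverage are unchanged.

Simulate a learner for the tagged instance, and then its predictor, by drawing each tag when its state is first seen. Treat every mention of an unseen state as wrongly tagged. Verifier and generation calls with a wrong tag have known answers, and NTP ignores such examples. So the simulation is grounded and its costs are no larger. It is exact unless a tag is guessed before its state is seen, which has probability at most ${\rm poly}(\kappa)2^{-\kappa}$. $\blacksquare$

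### F.3 Proof of Theorem 4.1

By Lemma F.1, assume that the learner is grounded.

**The term $dT/\varepsilon$.** Use the rare-prompts class of Appendix E.1. A query tests the pair $x=(a,c)$ only if its guess has the form $(x,T,\cdot)$. Seeing such a state takes $T$ generations along the chain of $x$. So the learner makes at most $n_{\rm comp}/T$ distinct tests, and Appendix E.1 shows that $\Omega(d/\varepsilon)$ are needed.

**The term $dC_{\rm seq}/\log C_{\rm seq}$.** Use the class of Appendix D. For a fixed target, the answer to a target-dependent query is determined by its guess. That guess must be a generated state. After removing repeated and target-independent queries, we have $n_{\rm query}\le n_{\rm comp}$, and Appendix D.2 applies.

**The term $dTC_*$.** If $C_*<24$, the first term already gives this bound. Otherwise let $R$ be the largest power of two with $8(R+1)\le C_*$. Then $R\ge2$ and $R\ge C_*/24$. Put $b=\lfloor B/2\rfloor\ge2$. We add detours to the construction of Appendix C, whose triples we now call *main states*.

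*Detours.* For each choice time $t_i$, the *entry times* are $t_i+1-b$ and $t_i$. For each main state $(a,\tau,u)$ at an entry time, and each $c\in[R]\cup\{\bot\}$, add a path of $b-1$ new states. Its *exit* is $(a,\tau+b,uc)$, or $\bot$ if $c=\bot$ or $uc$ is invalid.

Every model sends these new states to $\bot$. So the dimension and the NTP rule are unchanged. Verifier queries that mention a new state have target-independent answers.

The reference model changes as follows.

- At either entry time, with probability $1/2$ it enters the detour for a uniform $c$.
- At time $t_i+1-b$, it otherwise makes the usual transition.
- At time $t_i$, with probability $2/B$ it makes a *direct move*, namely the uniform choice of Appendix C.3. With the remaining probability $1/2-2/B$ it moves to $\bot$.
- From the last state of a detour, it moves to the exit or to $\bot$, each with probability $1/2$.
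- From any other state of a detour, it moves to $\bot$ with probability $1/B$ and advances otherwise.

*Coverage.* A detour takes $b$ steps in all. Once entered, it is finished with probability $(1-1/B)^{b-2}/2\ge1/4$.

Consider a block starting at a main state at time $t$. It meets the entry times of at most one $t_i$. The correct CoT has probability at least
$$\frac12\cdot\frac2B\cdot\frac1{R+1}\ge\frac1{C_{\rm seq}}.$$
If $t_i\notin[t,t+B)$, this probability is at least $1/2$, which also bounds the probability of a correct answer.

Suppose instead that $t_i\in[t,t+B)$. If $t\le t_i+1-b$, a detour entered at time $t_i+1-b$ ends at time $t_i+1\le t+B$. If $t>t_i+1-b$, a detour entered at time $t_i$ ends at time $t_i+b\le t+B$. In either case, the detour with the correct $c$ exits to the correct state, and the rest of the block is deterministic. So the answer is correct with probability at least $1/(8(R+1))\ge1/C_{\rm ans}$.

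For a block starting inside a detour, the correct CoT is $(\bot,\dots,\bot)$. It has probability at least $1/B$, and the answer $\bot$ has probability at least $1/2$. Hence the coverage is $(C_{\rm ans},C_{\rm seq})$.

*Counting guesses.* Call a pair $(a,u)$ *opened* once a main state $(a,t,u)$ has been seen. A transition extends a string by at most one symbol, so prefixes of opened strings are opened.

The NTP rule returns a model whose strings appear in its input. These strings are already opened, so evaluating that model opens nothing new. A nonempty string can therefore be opened in only two ways.

- A direct move can open it. This has probability at most $2/B$ per generation.
- Finishing a detour can open it. This takes $b\ge B/3$ generations that belong to that detour alone.

The expected number of nonempty strings opened during training is thus at most $5n_{\rm comp}/B$.

Now run the reduction of Appendix C.4. Each miss caused by a verifier query corresponds to a nonempty prefix of an opened string, and no miss is repeated. Suppose $n_{\rm comp}<BdnR/12000$. By Markov's inequality, with probability at least $9/10$ there are fewer than $dnR/240$ such misses. The final predictions add at most $d\le dnR/240$ more.

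By Lemma C.1, the learner succeeds with probability at most $1/10+1/25<1/2$. Therefore $n_{\rm comp}=\Omega(BdnR)=\Omega(dTC_*)$. $\blacksquare$
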